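# The possible limits of resource allocation in linear sensory bottlenecks

Claude

*Autonomous unpublished manuscript*

**Abstract** A linear sensory bottleneck that retains the leading principal components of its input divides its neurons unevenly between input regions. Edmondson, Jiménez Rodríguez and Saal studied the limit of this division for uncorrelated regions with exponential covariance. Which limits can occur when the correlations are arbitrary? We answer this question for a continuum of receptors, in any dimension and for any number of regions. For two regions, the possible limiting allocations are exactly the mixtures of the curves $sw/(1-s+sw)$, $0\le s\le1$, where $w$ is the product of the activation and density ratios. When the two regions have prescribed covariances with a common power-law spectral decay, we determine all limits that cross-region correlations can produce. Among these, the uncorrelated model is the least sensitive to $w$, and we give a necessary and sufficient condition for its limit to be correct. For Matérn covariances of equal smoothness within two regions, convergence of the continuum allocation for all $w$ carries over to evenly spread finite receptor arrays, provided the number of output neurons grows more slowly than the number of receptors.

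## Introduction

Sensory surfaces are unevenly innervated and unevenly used. A fingertip carries more receptors per unit area than the palm and touches objects more often, and its cortical representation is enlarged. Efficient coding offers a way to weigh these two factors: a limited population of neurons should retain the leading principal components of the receptor responses, and the location of those components determines each region's share.

Edmondson et al. (2019, 2022) developed this model. Their main analytical result concerns two regions of equal size with activation ratio $a$ and density ratio $d$. It gives the limiting share of the baseline region as $1/(1+\sqrt{ad})$ in 1D and $1/(1+a\sqrt d)$ in 2D. The derivation uses an exponential covariance and sets all correlations between regions to zero. They also fitted limits numerically for two Matérn covariances, and left open the treatment of more complex covariances, in particular the long-range correlations caused by simultaneous contact on several digits.

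Existing spectral theory covers part of this gap. Widom (1963) found the eigenvalue asymptotics of weighted stationary kernels with regularly decaying spectral density, and Birman and Solomyak (1970) treated kernels with a homogeneous singularity on the diagonal. Pauwels et al. (2018) related ridge leverage scores, a smoothed counterpart of allocation, to the local sampling density. These results concern kernels whose fine structure is local, so that separate regions decouple at leading order.

What remains true without decoupling? Here, we characterize all limiting allocations, with no assumption of stationarity, monotonicity or spectral decay rate. We then refine the characterization for power-law spectra and identify exactly when correlations between regions can be ignored.

## Results

The sensory sheet consists of disjoint bounded open boxes $R_1,\dots,R_q\subset\mathbb R^D$. By a *covariance* we mean a real positive semidefinite kernel $K$ on their union that is uniformly continuous on each $R_i\times R_j$ and has infinite rank. We also write $K$ for its integral operator, which is trace class, and $K_{ij}$ for its blocks.

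Region $R_i$ has activation $a_i$ and has $d_i$ receptors per unit volume. Receptors at $x\in R_i$ and $y\in R_j$ have covariance $\sqrt{a_ia_j}\,K(x,y)$. In the continuum limit, which Edmondson et al. also use, the covariance matrix becomes

$$K_w=W^{1/2}KW^{1/2},\qquad W=\sum_i w_iE_i,\qquad w_i=a_id_i>0,$$

where $E_i$ is multiplication by the indicator of $R_i$. Let $\lambda_1(w)\ge\lambda_2(w)\ge\dots>0$ be its positive eigenvalues and $\phi_k$ corresponding orthonormal eigenfunctions. Ties may be broken arbitrarily. The *allocation* to $R_i$ in a bottleneck of $m$ neurons is

$$\alpha_{m,i}(w)=\frac1m\sum_{k\le m}\|E_i\phi_k\|^2. \tag{1}$$

This depends only on the span of the receptive fields. When each $\phi_k$ lies in one region, it is the fraction of retained eigenvalues that come from $R_i$, as in the original model. For two regions we set $w_1=1$, $w_2=w=ad$ and $\alpha_m=\alpha_{m,2}$, so the baseline region receives $1-\alpha_m$.

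### One family of rules describes every limiting allocation

Let $T_1,\dots,T_q$ be real positive semidefinite $r\times r$ matrices with positive definite sum, for any $r\ge1$. They define a *normalization rule*

$$\beta_i(w)=\frac1r\operatorname{tr}\Big[w_iT_i\Big(\sum_jw_jT_j\Big)^{-1}\Big],\qquad i=1,\dots,q. \tag{2}$$

Let $\mathcal A_q$ be the set of pointwise limits of such rules.

**Theorem 1**

*(a) For every covariance there is a single $\beta\in\mathcal A_q$ such that, for all $i$ and $w$,*

$$\liminf_{m\to\infty}\alpha_{m,i}(w)\le\beta_i(w)\le\limsup_{m\to\infty}\alpha_{m,i}(w). \tag{3}$$

*In particular, wherever the allocation converges, its limit is $\beta_i(w)$.*

*(b) For every $\beta\in\mathcal A_q$ there is a covariance with $\alpha_{m,i}(w)\to\beta_i(w)$ for all $i$ and $w$.*

*(c) The members of $\mathcal A_2$ are exactly the pairs $(1-\beta_2,\beta_2)$ with*

$$\beta_2(w)=\int_{[0,1]}\frac{sw}{1-s+sw}\,d\pi(s) \tag{4}$$

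*for a probability measure $\pi$.*

At a finite width, the allocation can be a step function of $w$. A two-region limit that exists for all $w$ is nevertheless analytic and concave, by Equation 4.

Call a two-region covariance *symmetric* if it is invariant under an isometric involution that exchanges $R_1$ and $R_2$. Every stationary covariance on two translates of a box is symmetric, by reflection through the midpoint of their centres.

**Corollary 1** *For a symmetric covariance and $w>1$,*

$$\alpha_m(w)\ge\tfrac12\ \text{ for every } m,\qquad \liminf_{m\to\infty}\alpha_m(w)\le\frac{w}{1+w}.$$

With equal activation, $w/(1+w)$ is the denser region's share of the receptors. Under symmetry, that region can therefore never be expanded relative to its receptor count at convergence. Both results are proved in Appendix 1.

### Correlations between regions can only increase the limiting sensitivity

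From now on we consider two regions. Write $\xi_k$ and $\eta_k$ for the decreasing positive eigenvalues of $K_{11}$ and $K_{22}$, and suppose that

$$k\xi_k^\theta\to C_1>0,\qquad k\eta_k^\theta\to C_2>0,\qquad 0<\theta<1. \tag{P}$$

Matérn covariances of smoothness $\nu$ satisfy (P) with $\theta=D/(D+2\nu)$ (see 'Methods'). The exponential covariance is the case $\nu=1/2$. No condition is placed on $K_{12}$.

Let $\mathcal M$ be the set of finite positive measures $\mu$ on $[0,1]$ with

$$\int(1-s)^\theta d\mu=C_1,\qquad\int s^\theta d\mu=C_2,$$

and put

$$\alpha_\mu(w)=\frac{\int sw\,(1-s+sw)^{\theta-1}d\mu(s)}{\int(1-s+sw)^{\theta}\,d\mu(s)}. \tag{5}$$

**Theorem 2** *Fix within-region covariances $K_{11},K_{22}$ satisfying (P).*

*(a) For every covariance with these diagonal blocks there is $\mu\in\mathcal M$ such that $\liminf_m\alpha_m(w)\le\alpha_\mu(w)\le\limsup_m\alpha_m(w)$ for all $w>0$.*

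*(b) For every $\mu\in\mathcal M$ there is a covariance with these diagonal blocks such that $\alpha_m(w)\to\alpha_\mu(w)$ for all $w>0$.*

Uncorrelated regions correspond to $\mu=C_1\delta_0+C_2\delta_1$, which gives

$$\alpha_{\rm block}(w)=\frac{C_2w^\theta}{C_1+C_2w^\theta}. \tag{6}$$

This member of the family is extremal. Where $\alpha(w)=\lim_m\alpha_m(w)$ exists, let $O(w)=\alpha(w)/(1-\alpha(w))$ be the ratio of the two representations.

**Corollary 2** *Assume (P). If the allocation converges at $w$ and at $w'>w$, then*

$$(w'/w)^\theta\le \frac{O(w')}{O(w)}\le w'/w. \tag{7}$$

*Equality on the left holds only if both limits are given by Equation 6. If the covariance is symmetric and the allocation converges at some $w>1$, then $w^\theta\le O(w)\le w$. All four bounds are attained.*

The proofs are in Appendix 2, together with an example showing that the allocation need not converge.

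### When the block approximation gives the correct limit

Write $\sigma_k$ for the $k$th singular value of an operator.

**Theorem 3** *Under (P), the following are equivalent:*

1. *$\alpha_m(w)\to\alpha_{\rm block}(w)$ for all $w>0$;*
2. *$k\lambda_k(1)^\theta\to C_1+C_2$;*
3. *$\sigma_k(K_{12})=o(k^{-1/\theta})$.*

The proof is in Appendix 3. By Widom's theorem, a Matérn covariance on the whole sheet satisfies condition 2, even when the regions touch. For regions of equal volume, the baseline share therefore converges to

$$\frac1{1+(ad)^{D/(D+2\nu)}}. \tag{8}$$

In 1D the exponents are $1/2$, $1/4$ and $1/6$ for $\nu=1/2,3/2,5/2$. These match the analytical result and both numerical fits of Edmondson et al. (2022). For the exponential covariance in 2D, Equation 8 gives $1/(1+(ad)^{2/3})$, which differs from their formula (see 'Discussion').

A covariance can decrease monotonically with distance and still violate these conditions. On $R_1=(-1,0)$ and $R_2=(0,1)$, take $K(x,y)=\kappa(x-y)$ with

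$$\kappa(x)=e^{-|x|/2}+\tfrac12e^{-|x-1|/2}+\tfrac12e^{-|x+1|/2}. \tag{9}$$

This covariance is strictly decreasing in $|x|$ and satisfies (P) with $\theta=1/2$ and $C_1=C_2$. The block approximation predicts a baseline share of $1/(1+\sqrt w)$. The actual limit, derived in Appendix 3, is

$$\frac{1+c\sqrt w}{1+w+2c\sqrt w},\qquad c=\frac{\sqrt3}2. \tag{10}$$

### Extension to finite receptor arrays

Consider $n=n_1+n_2$ receptors. We call a sequence of arrays *evenly spread* if each $R_i$ is divided into $n_i$ cells of equal volume and diameter $O(n^{-1/D})$, with one receptor anywhere in each cell. Grids and jittered grids are examples. Let the activation ratio be $a$, and suppose that the density ratio $d_n=(n_2/|R_2|)/(n_1/|R_1|)$ tends to $d\in(0,\infty)$. Define $\alpha_m^{(n)}$ by Equation 1, using the eigenvectors of the full $n\times n$ covariance matrix.

**Theorem 4** *Let $K_{11}$ and $K_{22}$ be Matérn covariances with the same smoothness. Let $K_{12}$ be any cross-covariance for which $\alpha(w)=\lim_m\alpha_m(w)$ exists for all $w>0$. Then, for evenly spread arrays,*

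$$\alpha_m^{(n)}\to\alpha(ad)\qquad\text{whenever } m\to\infty \text{ and } m/n\to0.$$

The proof is in Appendix 4. The theorem applies to Equation 8 and to every limit constructed in Theorem 2(b) from such blocks. Some restriction on $m$ is necessary, since $\alpha_n^{(n)}=n_2/n$.

## Discussion

We have described the limiting allocations at two levels of generality. Without spectral assumptions, they are the limits of normalization rules. With prescribed power-law covariances in two regions, they are the functions in Equation 5.

### Comparison with earlier work

The original 1D limit is the case $\theta=1/2$, $\mu\propto\delta_0+\delta_1$ of Equation 5. The original 2D limit uses the relation $\lambda_k=2\gamma/(\mu_k+\gamma^2)$ between the eigenvalues of the kernel $e^{-\gamma|x-y|}$ and the Laplacian eigenvalues $\mu_k$. That relation is derived in 1D and does not hold in 2D. There it would give eigenvalues of order $1/k$, whereas the eigenvalues of a continuous covariance are summable. For $d=1$ and $a=8$, the limiting baseline share in 2D is $1/5$ rather than $1/9$.

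The exponent in Equation 8 is not new. It follows from the weighted formula of Widom (1963) and appears for leverage scores in Pauwels et al. (2018). Likewise, the implication from condition 3 to condition 2 in Theorem 3 is classical (Fan, 1951), and underlies the notion of asymptotic orthogonality in Pushnitski and Yafaev (2016). Our contributions are the characterizations in Theorems 1 and 2, the resulting sharp bounds, the necessity of condition 3, and the transfer of the coupled limits to finite arrays.

Several tools are borrowed. The proof of Theorem 1 compares principal components with the span of random input patterns. This subspace is standard in randomized linear algebra (Halko et al., 2011), and Dereziński et al. (2020) approximated its expected projection under a stable rank condition. Our comparison uses majorization and needs no such condition. Theorem 2(a) rests on the tracial joint spectral measure of Heinävaara (2025), which Rey-Bellet (2026) has applied to negative powers of matrix pencils. Recovering the spatial distribution of a subspace by differentiating a limit of log-determinants is familiar from Berman et al. (2011). The estimate in Appendix 4 is a sampling inequality of the kind studied by Narcowich et al. (2005).

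### Implications for magnification and plasticity

In the continuum model, density and activation act only through their product, in every dimension. Equation 7 also bounds re-allocation without any knowledge of cross-region correlations. Suppose that two regions of a 2D sheet have exponential covariance internally, and that the response variance of one increases eightfold. If the allocation converges before and after the change, the ratio of the two representations grows by a factor between 4 and 8.

### Limitations and open questions

The model is linear and noise-free. We give no rates of convergence and do not treat bottlenecks that retain a fixed positive fraction of the receptors. The covariances constructed in Theorems 1(b) and 2(b) are generally not stationary, and we have not determined which limits stationary covariances can attain. Theorems 2–4 are proved for two regions only.

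## Methods

### Allocation as a derivative

Put $B_i=K^{1/2}E_iK^{1/2}$. The positive eigenvalues of $B_i$ are those of $K_{ii}$, and the positive eigenvalues of $M_w=\sum_iw_iB_i$ are those of $K_w$. Fix $i$ and all weights except $w_i=e^t$, and define

$$S_m(t)=\sum_{k\le m}\log\lambda_k(w).$$

By the min–max principle for $M_w$, each $\log\lambda_k$ is non-decreasing and 1-Lipschitz in $t$.

**Lemma 1** *The function $S_m$ is convex, and $m\alpha_{m,i}$ is a subgradient of it for any choice of eigenfunctions. Hence $\alpha_{m,i}$ is non-decreasing in $t$, and $S_m(t')-S_m(t)=m\int_t^{t'}\alpha_{m,i}$. This holds for every positive compact operator $K$ of rank at least $m$.*

Proof: The vectors $\psi_k=\lambda_k^{-1/2}K^{1/2}W^{1/2}\phi_k$ are orthonormal and satisfy $W^{1/2}K^{1/2}\psi_k=\lambda_k^{1/2}\phi_k$. Let $w'$ be obtained by replacing $t$ with $t+h$. Then

$$\langle\psi_k,M_{w'}\psi_l\rangle=\sqrt{\lambda_k\lambda_l}\,\big(\delta_{kl}+(e^h-1)Q_{kl}\big),\qquad Q_{kl}=\langle\phi_k,E_i\phi_l\rangle,\quad k,l\le m.$$

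The determinant of this compression is at most $\prod_{k\le m}\lambda_k(w')$. Each eigenvalue $u$ of $Q$ lies in $[0,1]$, so $1-u+ue^h\ge e^{hu}$. Therefore

$$S_m(t+h)\ge S_m(t)+h\operatorname{tr}Q=S_m(t)+hm\alpha_{m,i}.$$

A function with a supporting line at every point is convex. ∎

We will use a standard property of convex functions (Rockafellar, 1970, Theorem 24.5):

**(C)** If convex functions $f_m$ converge pointwise on $\mathbb R$ to a differentiable $f$, and $t_m\to t$, then any subgradients of $f_m$ at $t_m$ converge to $f'(t)$.

**Lemma 2** *For two regions, suppose that $k\lambda_k(w)^\theta\to F(w)$ for every $w>0$, with $F$ positive and differentiable. Then $\alpha_m(w)\to wF'(w)/(\theta F(w))$.*

Proof: By Cesàro averaging, $(\theta S_m(t)+\log m!)/m\to\log F(e^t)$. Apply Lemma 1 and (C). ∎

### Results used from the literature

For a positive compact operator with eigenvalues $\lambda_k$, let $N(\lambda)$ count those exceeding $\lambda$. Recall that $k\lambda_k^\theta\to C$ is equivalent to $\lambda^\theta N(\lambda)\to C$ as $\lambda\to0$.

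**Majorization** (Marshall et al., 2011, Chapter 3). Let $x,y\in\mathbb R^N$ have non-increasing entries, with $\sum_{k\le j}x_k\le\sum_{k\le j}y_k$ for all $j$. Then $f(x)\le f(y)$ for every symmetric convex $f$ that is non-decreasing in each coordinate.

**Stability** (Fan, 1951). If $A,B$ are compact, $k\sigma_k(A)^\theta\to C$ and $\sigma_k(B)=o(k^{-1/\theta})$, then $k\sigma_k(A+B)^\theta\to C$.

**Matérn spectra** (Widom, 1963). A Matérn covariance of smoothness $\nu>0$ is a stationary kernel with spectral density proportional to $(\gamma^2+|\omega|^2)^{-\nu-D/2}$, where $\gamma>0$. On a finite union $U$ of boxes, its eigenvalues satisfy $k\lambda_k^\theta\to c|U|$, with $\theta=D/(D+2\nu)$ and $c>0$ independent of $U$.

**Joint spectral measure** (Heinävaara, 2025, the main theorem with $f(t)=|t|^p$ and the accompanying support lemma). For positive semidefinite matrices $A,B$ there is a positive measure $\rho_{A,B}$ on $[0,\infty)^2$ such that, for $p>0$ and $x,y\ge0$,

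$$\operatorname{tr}(xA+yB)^p=p(p+1)\int(xu+yv)^p\,d\rho_{A,B}(u,v). \tag{11}$$

## Appendix 1

### Limits for arbitrary covariances

#### Rationale

The leading eigenspace depends on $w$ in a complicated way. The span of $m$ random input patterns is simply multiplied by $W^{1/2}$, so its allocation is a normalization rule. We show that the limit points of its expected allocation satisfy Equation 3.

#### Properties of normalization rules

With $t_i=\log w_i$, Equation 2 is the gradient of $r^{-1}\log\det G$, where $G=\sum_je^{t_j}T_j$. The matrices $X_j=G^{-1/2}w_jT_jG^{-1/2}$ are positive semidefinite and sum to $I$, and

$$\partial\beta_i/\partial t_j=r^{-1}\big(\delta_{ij}\operatorname{tr}X_i-\operatorname{tr}X_iX_j\big)\in[-1,1].$$

The rules are thus bounded and uniformly Lipschitz in $t$. By the Arzelà–Ascoli theorem, $\mathcal A_q$ is compact under locally uniform convergence.

An average of rules of the same size is a rule, obtained by taking direct sums. The expectation of a random rule of fixed size therefore belongs to $\mathcal A_q$: apply the strong law of large numbers on a countable dense set of weights and use the Lipschitz bound. Finally, a common invertible congruence of the $T_i$ does not change the rule, so we may arrange $\sum_iT_i=I$.

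#### Proof of Theorem 1(a)

Let $g_1,\dots,g_m$ be independent centred Gaussian elements of $L^2$ with covariance $K$, and put $T_i=(\langle g_k,E_ig_l\rangle)_{k,l\le m}$. Since $K$ has infinite rank, $\sum_iT_i$ is almost surely positive definite. Let $\beta^{(m)}\in\mathcal A_q$ be the expectation of the resulting rule, and let $\beta$ be any subsequential limit of $\beta^{(m)}$.

Let $z_1,z_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^m$. For real sequences with $\sum_ke^{x_k}<\infty$, define

$$\Psi_m(x)=\mathbb E\log\det\sum_ke^{x_k}z_kz_k^T.$$

This is finite. An upper bound follows from $\log\det\le\operatorname{tr}$, and a lower bound from keeping the first $m$ terms.

The matrix $\sum_iw_iT_i$ is the Gram matrix of the $W^{1/2}g_k$, which have covariance $K_w$. Expanding them in the eigenfunctions of $K_w$ gives

$$\mathbb E\log\det\sum_iw_iT_i=\Psi_m(\log\lambda(w)). \tag{12}$$

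We claim that for non-increasing sequences $x,y$, and constants $b\in\mathbb R$ and $C\ge0$,

$$\sum_{k\le j}(x_k-y_k)\le bj+C\ \text{ for all }j\quad\Longrightarrow\quad\Psi_m(x)-\Psi_m(y)\le bm+C. \tag{13}$$

To prove this, truncate the sum defining $\Psi_m$ at $N\ge m$. By the Cauchy–Binet formula, the truncated function is

$$\Psi_m^N(x)=\mathbb E\log\sum_{A\subset\{1,\dots,N\},\,|A|=m}\exp\Big(\sum_{k\in A}x_k\Big)\det(z_k:k\in A)^2.$$

It is symmetric, convex and non-decreasing in each coordinate. Put $y'=(y_1+b+C,\,y_2+b,\,y_3+b,\dots)$. Majorization gives $\Psi^N_m(x)\le\Psi_m^N(y')$, and the displayed formula gives $\Psi_m^N(y')\le\Psi_m^N(y)+bm+C$. Monotone convergence as $N\to\infty$ proves the claim.

Now vary only $t=\log w_i$. Let $\alpha^-(t)$ and $\alpha^+(t)$ be the lower and upper limits of $\alpha_{m,i}$. Both are non-decreasing by Lemma 1. For $t<t'$, the same lemma gives

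$$\alpha^-(t)\le\liminf_j\frac{S_j(t')-S_j(t)}{j(t'-t)}\le\limsup_j\frac{S_j(t')-S_j(t)}{j(t'-t)}\le\alpha^+(t').$$

For any $b>(t'-t)\alpha^+(t')$ there is therefore a $C\ge0$ with $S_j(t')-S_j(t)\le bj+C$ for all $j$. Equations 12 and 13 yield

$$m\int_t^{t'}\beta_i^{(m)}\le bm+C\qquad\text{for all }m.$$

Divide by $m$, pass to the subsequential limit, and let $b$ decrease. The same argument with the two eigenvalue sequences exchanged, and $b>-(t'-t)\alpha^-(t)$, gives a lower bound. Together,

$$\alpha^-(t)\le\frac1{t'-t}\int_t^{t'}\beta_i\le\alpha^+(t').$$

Since $\beta_i$ is continuous, letting $t'\downarrow t$ on the left and $t\uparrow t'$ on the right proves Equation 3. ∎

#### Proof of Theorem 1(b)

Choose rules $\beta^j\to\beta$, with matrices $T_i^j$ of size $r_j$ summing to $I$. By repeating each rule sufficiently often, we may assume that $r_{j+1}/(r_1+\dots+r_j)\to0$.

For each $i$, choose isometries $U_{ij}:\mathbb R^{r_j}\to L^2(R_i)$ whose ranges are spanned by disjoint sets of sine modes of the box. The maps $V_j=\sum_iU_{ij}(T_i^j)^{1/2}$ are isometries. Set

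$$K=\sum_j\varepsilon_jV_jV_j^*,$$

where $\varepsilon_j>0$ decreases so quickly that the kernel series converges uniformly and $\varepsilon_{j+1}/\varepsilon_j\to0$.

Fix $w$. The ranges of the $W^{1/2}V_j$ are mutually orthogonal and invariant under $K_w$. On the $j$th range, the eigenvalues lie in $[\varepsilon_j\min_iw_i,\ \varepsilon_j\max_iw_i]$. The projection onto this range is

$$W^{1/2}V_j\Big(\sum_lw_lT_l^j\Big)^{-1}V_j^*W^{1/2},$$

and its trace against $E_i$ is $r_j\beta_i^j(w)$.

For large $J$, the leading $m=r_1+\dots+r_J$ eigenfunctions span exactly the first $J$ ranges. Along these widths,

$$\alpha_{m,i}(w)=\frac{\sum_{j\le J}r_j\beta^j_i(w)}{\sum_{j\le J}r_j}\to\beta_i(w).$$

Intermediate widths change the allocation by at most $r_{J+1}/(r_1+\dots+r_J)$, which tends to zero. ∎

#### Proof of Theorem 1(c)

If $T_1+T_2=I$, diagonalizing $T_2$ turns Equation 2 into Equation 4, with $\pi$ the empirical distribution of the eigenvalues of $T_2$. Such distributions are weakly dense in the weakly compact set of probability measures on $[0,1]$. The integrand is continuous in $s$, so the closure is as stated. ∎

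#### Proof of Corollary 1

At $w=1$, choose eigenfunctions that are even or odd under the involution. Then $\alpha_m(1)=1/2$, and Lemma 1 gives the first inequality. With this choice, Equation 3 forces $\beta_2(1)=1/2$.

Put $u=sw/(1-s+sw)$, so that $du/dt=u(1-u)$. By Equation 4 and Jensen's inequality,

$$\frac{d\beta_2}{dt}=\int u(1-u)\,d\pi\le\beta_2(1-\beta_2).$$

Integrating gives $\beta_2/(1-\beta_2)\le w$ for $w>1$. Equation 3 now gives the second inequality. ∎

## Appendix 2

### Limits for prescribed within-region covariances

#### Proof of Theorem 2(a)

For $\theta<p<1$ and $x,y\ge0$, put $Z_p(x,y)=\operatorname{tr}(xB_1+yB_2)^p$. This is finite, because the $(2k-1)$th eigenvalue of $xB_1+yB_2$ is at most $x\xi_k+y\eta_k$. We first show that

$$Z_p(x,y)=\int_{[0,1]}\big((1-s)x+sy\big)^pd\mu_p(s) \tag{14}$$

for some finite positive measure $\mu_p$.

For matrices, this follows from Equation 11 by pushing forward $p(p+1)(u+v)^pd\rho_{A,B}$ under $s=v/(u+v)$. In general, compress $B_1,B_2$ to increasing finite-dimensional subspaces with dense union. The eigenvalues of the compressions of $xB_1+yB_2$ increase to those of the full operator, so the traces converge. The corresponding measures have mass at most $Z_p(1,1)$, and any weak limit point satisfies Equation 14.

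By (P), as $p\downarrow\theta$,

$$(p/\theta-1)Z_p(1,0)\to C_1,\qquad(p/\theta-1)Z_p(0,1)\to C_2.$$

Since $(1-s)^p+s^p\ge1$, the measures $(p/\theta-1)\mu_p$ have bounded mass as $p\downarrow\theta$. Let $\mu$ be a weak limit along a sequence of such $p$. The integrands in Equation 14 converge uniformly in $s$, so $\mu\in\mathcal M$. Writing $z_p(t)=Z_p(1,e^t)$ and differentiating Equation 14, we also obtain, along this sequence,

$$\frac{z_p'(t)}{p\,z_p(t)}\to\alpha_\mu(e^t). \tag{15}$$

It remains to express the left side as an average of allocations. Fix $w=e^t$ and write $\lambda_k=\lambda_k(w)$. Convexity of the exponential, summation by parts and Lemma 1 give, for all real $h$,

$$\begin{aligned}z_p(t+h)-z_p(t)&\ge p\sum_k\lambda_k^p\log\frac{\lambda_k(we^h)}{\lambda_k}\\&=p\sum_m(\lambda_m^p-\lambda_{m+1}^p)\big(S_m(t+h)-S_m(t)\big)\\&\ge ph\sum_mm(\lambda_m^p-\lambda_{m+1}^p)\,\alpha_m(w).\end{aligned}$$

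The boundary term vanishes because $|S_m(t+h)-S_m(t)|\le m|h|$ and $m\lambda_m^p\to0$. Since $z_p$ is differentiable,

$$\frac{z_p'(t)}{p\,z_p(t)}=\sum_mc_{p,m}\,\alpha_m(w),\qquad c_{p,m}=\frac{m(\lambda_m^p-\lambda_{m+1}^p)}{z_p(t)}.$$

The weights $c_{p,m}$ are non-negative and sum to one. Each tends to zero as $p\downarrow\theta$, because $z_p(t)\ge Z_p(1,0)\to\infty$. The limit in Equation 15 thus lies between the lower and upper limits of $\alpha_m(w)$. ∎

#### Proof of Theorem 2(b)

We will pair eigenfunctions of the two regions and correlate each pair perfectly. Let $|\mu|$ be the mass of $\mu$, and choose a sequence $s_j\in[0,1]$ whose empirical distributions converge weakly to $\mu/|\mu|$. Define target variances

$$\tilde\xi_j=(1-s_j)(|\mu|/j)^{1/\theta},\qquad\tilde\eta_j=s_j(|\mu|/j)^{1/\theta}.$$

Put $L=|\mu|\lambda^{-\theta}$. For $x,y\ge0$, the inequality $x\tilde\xi_j+y\tilde\eta_j>\lambda$ says that $j/L<((1-s_j)x+s_jy)^\theta$. As $L\to\infty$, the measures $L^{-1}\sum_j\delta_{(j/L,s_j)}$ converge vaguely on $[0,\infty)\times[0,1]$ to the product of Lebesgue measure and $\mu/|\mu|$. The inequality defines a bounded set whose boundary is null for this product. Hence

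$$\lambda^\theta\,\#\{j:x\tilde\xi_j+y\tilde\eta_j>\lambda\}\to\int\big((1-s)x+sy\big)^\theta d\mu\qquad(\lambda\to0). \tag{16}$$

Let $k(j)$ be the rank of $\tilde\xi_j$ among the positive terms of that sequence, in decreasing order with ties broken by $j$. Define $l(j)$ in the same way from $\tilde\eta_j$. Each of these maps is a bijection from its domain onto $\mathbb N$. Equation 16 at $(1,0)$ and $(0,1)$, together with (P), gives

$$\xi_{k(j)}/\tilde\xi_j\to1,\qquad\eta_{l(j)}/\tilde\eta_j\to1$$

along the respective domains.

Let $e_k$ and $f_l$ be orthonormal eigenfunctions of $K_{11}$ and $K_{22}$, and put

$$v_j=\sqrt{\xi_{k(j)}}\,e_{k(j)}+\sqrt{\eta_{l(j)}}\,f_{l(j)},\qquad K(x,y)=\sum_jv_j(x)v_j(y),$$

omitting any term whose rank is undefined. By Mercer's theorem and the Cauchy–Schwarz inequality, the series converges uniformly. It defines a covariance with the prescribed diagonal blocks.

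The functions $W^{1/2}v_j$ are orthogonal, so the positive eigenvalues of $K_w$ are

$$\xi_{k(j)}+w\eta_{l(j)}=(1+o(1))(\tilde\xi_j+w\tilde\eta_j).$$

By Equation 16, $k\lambda_k(w)^\theta\to\int(1-s+sw)^\theta d\mu$. Lemma 2 now gives Equation 5. ∎

#### Proof of Corollary 2

Take $\mu$ from Theorem 2(a), and again put $u=sw/(1-s+sw)$. Let $\mathbb E_w$ denote expectation under the probability measure proportional to $(1-s+sw)^\theta\mu$. Then $\alpha_\mu=\mathbb E_wu$, which lies in $(0,1)$ because $C_1,C_2>0$. Differentiation gives

$$\frac{d\alpha_\mu}{dt}=\mathbb E_w[u(1-u)]+\theta\operatorname{Var}_w(u),$$

while

$$\alpha_\mu(1-\alpha_\mu)=\mathbb E_w[u(1-u)]+\operatorname{Var}_w(u).$$

The derivative of $\log(\alpha_\mu/(1-\alpha_\mu))$ therefore lies in $[\theta,1]$. It equals $\theta$ exactly when $\mu$ is supported on $\{0,1\}$, that is, when $\mu=C_1\delta_0+C_2\delta_1$. Integration proves Equation 7 and its equality statement. In the symmetric case, $\alpha_\mu(1)=1/2$ as in Corollary 1, so we may integrate from $w=1$.

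Uncorrelated regions attain the lower bounds. By Theorem 2(b), the one-atom member of $\mathcal M$ attains the upper bound in Equation 7. Perfectly correlating each point with its mirror image gives a symmetric covariance with $\alpha_m(w)=w/(1+w)$. ∎

#### An allocation that does not converge

Take $\xi_k=\eta_k$ and increasing integers $N_j$ with $N_1=1$ and $N_{j+1}/N_j\to\infty$. For $N_j\le k<N_{j+1}$, pair $e_k$ with $f_k$ if $j$ is even, and leave both unpaired if $j$ is odd.

The eigenvalues associated with index $k$ are within constant factors of $\xi_k$, so the leading $m$ involve only indices $k=O(m)$. For $m=\lfloor\sqrt{N_jN_{j+1}}\rfloor$, all but $o(m)$ of them come from the $j$th range. The allocation thus tends to $w/(1+w)$ along even $j$ and to $w^\theta/(1+w^\theta)$ along odd $j$. These values differ for every $w\ne1$.

## Appendix 3

### Validity of the block approximation

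#### Proof of Theorem 3

**3 implies 1.** The counting functions of $K_{11}$ and $wK_{22}$ add. By Fan's theorem, the off-diagonal blocks do not affect the asymptotics, so $k\lambda_k(w)^\theta\to C_1+C_2w^\theta$. Apply Lemma 2.

**1 implies 2.** Put $G_m(w)=m^{-1}\sum_{k\le m}\log(k\lambda_k(w)^\theta)$. Lemma 1 and dominated convergence give

$$G_m(1)-G_m(w)\to\log\frac{C_1+C_2}{C_1+C_2w^\theta}. \tag{17}$$

Weyl's inequalities for $B_1+wB_2$ give $\xi_k\le\lambda_k(w)\le\xi_{k-j+1}+w\eta_j$. Take $j=\lceil\varepsilon k\rceil$ with $0<\varepsilon<1$. All limit points of $k\lambda_k(w)^\theta$, and hence those of $e^{G_m(w)}$, lie between $C_1$ and

$$\Big[\big(C_1/(1-\varepsilon)\big)^{1/\theta}+w\,(C_2/\varepsilon)^{1/\theta}\Big]^\theta.$$

Letting $w\to0$ and then $\varepsilon\to0$ in Equation 17 shows that $G_m(1)\to\log(C_1+C_2)$.

Fix $c>1$. The averages of $\log(k\lambda_k(1)^\theta)$ over $m<k\le cm$ and over $m/c<k\le m$ both have this same limit. By monotonicity of the eigenvalues, the first average is at most $\log(cm\lambda_m(1)^\theta)$, and the second is at least $\log(m\lambda_m(1)^\theta/c)$. Letting $m\to\infty$ and then $c\downarrow1$ proves condition 2.

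**2 implies 3.** If a positive compact operator $A$ satisfies $\lambda^\theta N(\lambda)\to C$, dominated convergence gives

$$\Lambda^{-\theta}\log\det(I+\Lambda A)=\int_0^\infty\frac{\Lambda^{-\theta}N(u/\Lambda)}{1+u}\,du\to C\int_0^\infty\frac{u^{-\theta}}{1+u}\,du$$

as $\Lambda\to\infty$. With $H_i=I+\Lambda K_{ii}$, conditions (P) and 2 therefore imply

$$\Delta:=\log\det H_1+\log\det H_2-\log\det(I+\Lambda K)=o(\Lambda^\theta).$$

Put $X=\Lambda H_1^{-1/2}K_{12}H_2^{-1/2}$. Since $I+\Lambda K\ge I$, we have $\|X\|<1$. The Schur complement formula gives

$$\Delta=-\log\det(I-X^*X)\ge\sum_j\sigma_j(X)^2.$$

Choose $\Lambda=k^{1/\theta}$. Then $\sigma_k(X)^2\le\Delta/k\to0$. By (P), each $H_i^{1/2}$ is the sum of an operator of rank less than $k$ and an operator of norm $O(1)$. Since $\Lambda K_{12}=H_1^{1/2}XH_2^{1/2}$,

$$k^{1/\theta}\sigma_{3k}(K_{12})=O(\sigma_k(X))\to0.$$

Condition 3 follows by monotonicity of singular values. ∎

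#### A decreasing covariance with a different limit

The spectral density of Equation 9 is that of $e^{-|x|/2}$ multiplied by $1+\cos\omega\ge0$, so $\kappa$ is positive semidefinite. For $0<x<1$,

$$2\kappa'(x)=-e^{-x/2}\big(1+\tfrac12e^{-1/2}-\tfrac12e^{x-1/2}\big)<0.$$

For $x>1$, $\kappa$ is a positive multiple of $e^{-x/2}$. It is thus strictly decreasing in $|x|$.

Identify $R_1$ with $R_2$ by translation, and let $A$ be the operator with kernel $e^{-|x-y|/2}$ on a unit interval. On each block, any term of Equation 9 whose argument does not change sign has rank one. Up to a finite-rank operator, therefore,

$$K_w=\begin{pmatrix}1&\sqrt w/2\\ \sqrt w/2&w\end{pmatrix}\otimes A.$$

The square roots of the eigenvalues of this $2\times2$ matrix sum to $(1+w+2c\sqrt w)^{1/2}$, with $c=\sqrt3/2$. By the theorems of Widom and Fan, (P) holds with $\theta=1/2$ and $C_1=C_2$, and

$$k\lambda_k(w)^{1/2}\to C_1(1+w+2c\sqrt w)^{1/2}.$$

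Lemma 2 gives Equation 10.

## Appendix 4

### Finite receptor arrays

#### Rationale

We show that sampling changes the first $o(n)$ eigenvalues by a vanishing relative amount. Lemma 1 then controls the allocation without any information about gaps between eigenvalues.

#### Proof of Theorem 4

Put $\tau=\nu+D/2$, and let $\delta=O(n^{-1/D})$ be the largest cell diameter. Let $x_n(x)$ be the receptor in the cell containing $x$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$, and define $J,J_n:\mathcal H\to L^2$ by $Jf=f$ and $J_nf=f\circ x_n$.

Then $JJ^*=K$, while $K^{(n)}=J_nJ_n^*$ has kernel $K(x_n(x),x_n(y))$. In the basis of normalized cell indicators, $K^{(n)}_w$ at $w=ad_n$ is $|R_1|/n_1$ times the receptor covariance matrix. Its allocation is therefore $\alpha_m^{(n)}$.

We first prove that for every $\varepsilon>0$,

$$\|(J-J_n)f\|_2\le\varepsilon\|Jf\|_2+C_\varepsilon\delta^\tau\|f\|_{\mathcal H}. \tag{18}$$

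The restriction of $f$ to $R_i$ belongs to the reproducing kernel Hilbert space of $K_{ii}$, with no larger norm. By the form of the Matérn spectral density, this space consists of the restrictions of functions in the Sobolev space $H^\tau(\mathbb R^D)$, with equivalent norm. Stein's extension operator for a box is bounded on all Sobolev spaces of non-negative integer order (Stein, 1970, Chapter VI), and hence on $H^\tau$ by interpolation. So $f|_{R_i}$ has an extension $g$ with

$$\|g\|_2\le C\|f\|_{L^2(R_i)},\qquad\|g\|_{H^\tau}\le C\|f\|_{\mathcal H}. \tag{19}$$

For $h\in H^\tau(\mathbb R^D)$, put $h^\sharp(x)=\sup_{|y-x|\le1}|h(y)|$. Then $\|h^\sharp\|_2\le C\|h\|_{H^\tau}$. To see this, take a smooth compactly supported $\chi$ equal to one on the unit ball. Since $\tau>D/2$, Sobolev embedding gives $h^\sharp(x)\le C\|\chi(\cdot-x)h\|_{H^\tau}$. Plancherel's theorem then gives

$$\|h^\sharp\|_2^2\le C\iint(1+|\omega|^2)^\tau|\hat\chi(\omega-\omega')|^2|\hat h(\omega')|^2\,d\omega\,d\omega'\le C'\|h\|_{H^\tau}^2.$$

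Rescale space so that $\delta=1$. For $0<b\le1$, split $g=g_0+g_1$ into frequencies $|\omega|\le b$ and $|\omega|>b$. On $R_i$,

$$|g-g\circ x_n|\le(\nabla g_0)^\sharp+2g_1^\sharp.$$

The $L^2$ norm of the right side is at most $Cb\|g\|_2+C_b\||\omega|^\tau\hat g\|_2$. Undoing the rescaling multiplies the second term by $\delta^\tau$. Choosing $b$ small and using Equation 19 on both regions proves Equation 18.

Now fix $w$, and let $\lambda_k^{(n)}(w)$ be the eigenvalues of $K_w^{(n)}$. Equation 18 also holds for $W^{1/2}J$ and $W^{1/2}J_n$, with a constant depending on $w$. The min–max principle for their singular values gives

$$\Big|\sqrt{\lambda_k^{(n)}(w)}-\sqrt{\lambda_k(w)}\Big|\le\varepsilon\sqrt{\lambda_k(w)}+C_{\varepsilon,w}\,n^{-\tau/D}.$$

By Widom's theorem, $\lambda_k(w)\ge\xi_k\ge ck^{-2\tau/D}$. Hence

$$\max_{k\le m}\Big|\sqrt{\lambda_k^{(n)}(w)/\lambda_k(w)}-1\Big|\le\varepsilon+C'_{\varepsilon,w}(m/n)^{\tau/D}.$$

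As $\varepsilon$ is arbitrary, the left side tends to zero when $m/n\to0$. In particular, $K^{(n)}$ eventually has rank at least $m$.

Let $S_m^{(n)}(t)=\sum_{k\le m}\log\lambda_k^{(n)}(e^t)$. We have shown that $S_m^{(n)}(t)-S_m(t)=o(m)$ for every $t$. Lemma 1 and dominated convergence now give

$$\frac{S_m^{(n)}(t)-S_m(0)}m\to\int_0^t\alpha(e^u)\,du.$$

The limit is differentiable, because $\alpha$ is continuous by Theorem 1. By Lemma 1, the functions on the left are convex and have subgradient $\alpha_m^{(n)}$ at $\log(ad_n)$. Since $\log(ad_n)\to\log(ad)$, property (C) gives $\alpha_m^{(n)}\to\alpha(ad)$. ∎
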